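# Approximating optimal forests and trees quickly in sparse data streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tree models are usually learned from a stream one split at a time, and the guarantees concern these splits rather than the model. For sparse data, Tatti showed how to maintain an almost optimal split in time linear in $m$, the number of non-zero features in a data point, and logarithmic in $d$, the number of all features. In this paper we obtain the same kind of guarantee for an entire, globally optimized model. We maintain a forest of depth-$h$ trees whose loss on all data seen so far is within a factor of $1+\alpha$ of the best forest with any number of trees. The features may be numerical and the number of classes is arbitrary. The time per data point is $O(m)+\tilde O(2^h(B/\alpha)^5)$, where $B$ measures the steepness of the loss. There is also an additive cost of $m^h$ times a factor that is polylogarithmic in $d$ and in the length of the stream. The exponent $h$ is optimal under SETH. We then show that a single tree is much harder to maintain than a forest: under ETH, the right exponent of $m$ for a single tree is $\Theta(2^h)$.

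## 1 Introduction

Decision trees and their ensembles are standard tools for classifying data streams. A typical learner keeps counters in the leaves and uses them to choose splits greedily. Scanning the counters takes time linear in the number of features $d$. This is wasteful for data such as text, where a data point has only $m\ll d$ non-zero features. For binary features and two classes, Tatti [24] maintains a $(1+\alpha)$-approximate split in time linear in $m$ and logarithmic in $d$.

Good splits do not imply a good model. If the class is the parity of two features, then every first split may look useless although a tree of depth two is perfect. In this paper we ask whether the guarantee can be given for the whole model, still without paying for $d$. We consider two setups.

First, we consider forests, which include both averaged and boosted ensembles. Our main result, Proposition 4.3, is a randomized algorithm that returns after every data point a forest whose loss is within a factor of $1+\alpha$ of the optimal forest. For a stream of $n$ points, the total time is

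$$O(nm)+n\cdot\tilde O\big(2^h(B/\alpha)^5\big)+m^h\cdot\tilde O\big(2^hB^2/\alpha^2\big)^{h+3}.$$

For boosting, $B$ is essentially the total weight of the trees. A value of $B$ that is logarithmic in $n$ already suffices to compete with the optimal tree of depth $h$, for both entropy and Gini index. The last term is polylogarithmic in $n$, so on a long stream a data point costs $O(m)$ time plus a polylogarithmic overhead.

The difficulty lies in the multiplicative guarantee. A uniform sample gives only an additive error, which says nothing when the loss is small, as it typically is in boosting. Retraining whenever the loss grows does not work either, since each new point may ruin the current model while leaving the optimal loss almost unchanged.

Our approach is to draw the forest from a distribution over all trees. The distribution is determined by a short list of data points, sampled in proportion to their loss. We show that the list can fill up only if the optimal loss has passed a known threshold, so the forest changes rarely. Moreover, a short list of sparse points can be split in only a few ways, so we can draw trees without enumerating the features.

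In the second setup, we insist on a single tree. We can still avoid the linear dependence on $d$, but the exponent of $m$ becomes the number of splits, which may be $2^h-1$. One would expect dynamic programming to reduce this to $O(h)$, as it does for the exponent of $d$. Proposition 5.2 shows that no algorithm achieves even $o(2^h)$ unless the exponential time hypothesis fails. Consequently, on sparse data, matching the best tree with a forest is far easier than approximating the best tree itself.

## 2 Related work

Utgoff [25] updates a greedy tree incrementally, and Domingos and Hulten [9] grow one using statistical tests. Bressan et al. [4] and Bressan and Sozio [5] maintain trees in which every split is almost optimal, with an update time linear in $d$. Ta and Vu [23] study the space needed for finding a split. None of these guarantees compares the model with the optimal tree.

The closest work is by Tatti [24], who leaves open the case of several classes, sublinear update time for whole trees, and smaller memory. Our algorithms address the first two questions. For the third we give a lower bound in our setting.

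Beygelzimer et al. [1] study online gradient boosting. Their regret bounds concern the cumulative loss of a changing model, whereas we bound the loss of the current model on all the data. Lin et al. [17] update boosted trees in place, without a guarantee relative to the optimal ensemble. Mavrothalassitis et al. [18] minimize every prefix of a strongly convex sum within an additive error.

Our forest algorithm builds on several known ideas. The distribution over trees is given by exponentiated gradient [14], and summing such weights over trees recursively goes back at least to Helmbold and Schapire [12]. Clarkson et al. [6] take gradient steps at points sampled by their weight, and Schapire et al. [21] replace an ensemble with a random subensemble. Bhattacharya et al. [2] continue one run of multiplicative weights across monotone updates of a linear program. Their programs are explicit, while ours has a variable for every tree. Learning with a cost that depends on $m$ instead of $d$ was proposed by Blum [3]. Hanneke et al. [11] showed that small votes can have much better mistake bounds than single hypotheses.

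An optimal tree for binary features can be found offline in $n\,d^{O(h)}$ time [8]. Ordyniak and Szeider [19], Komusiewicz et al. [15], and Staus et al. [22] find perfect trees when data points differ in few features, in time exponential in the number of splits. Gahlawat and Zehavi [10] show that minimizing the errors exactly is W[1]-hard for these parameters. The standard reduction from hitting set [19] produces trees that are paths, so in terms of depth it yields only an exponent of $\Omega(h)$.

## 3 Preliminary notation

A dataset $D$ is a multiset of pairs $(x,y)$, where $y$ is one of $k\ge2$ classes and $x\in\{0,\dots,2^w-1\}^d$. Binary features correspond to $w=1$. Each $x$ has at most $m\geq 1$ non-zero entries, given as a sorted list. We know an upper bound $n\ge2$ on $|D|$, and we assume $d\ge2$ and $0<\alpha\le1$. The stream is arbitrary but does not depend on our random choices. Arithmetic, $\exp$, $\ln$, and drawing a random number take constant time. We write $e_j$ for the $j$th unit vector.

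A *split* $(j,t)$, where $1\le t<2^w$, sends $x$ to the right if $x_j\ge t$ and to the left otherwise. The *depth* of a tree is the largest number of splits on a path.

The *cost* of a tree is the sum of $\phi(c)$ over its leaves, where $c$ is the vector of class counts in the leaf. We assume that $\phi$ is non-decreasing in each count and that $\phi(\lambda c)=\lambda\phi(c)$ for $\lambda\ge0$. Writing $|c|=\sum_yc_y$, the main examples are the unnormalized entropy and Gini index,

$$\phi_{\rm ent}(c)=\sum_y c_y\ln\frac{|c|}{c_y}\quad\text{and}\quad \phi_{\rm gini}(c)=\sum_yc_y\Big(1-\frac{c_y}{|c|}\Big).$$

A tree is *perfect* if no leaf contains points of two classes. For both examples this is the same as having zero cost.

If each leaf of a tree $T$ holds a vector in $[0,1]^k$, we write $T(x)$ for the vector reached by $x$. A *forest* $f$ is a convex combination of any number of such trees of depth at most $h$. Given a loss $\ell$, we define

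$$L(f,D)=\sum_{(x,y)\in D}\ell(f(x),y)\quad\text{and}\quad \mathit{opt}(D)=\min_fL(f,D).$$

We say that $\ell$ is *$B$-regular*, where $B\ge1$, if $\ell(z,y)$ is convex and differentiable in $z\in[0,1]^k$, and

$$e^{-B}\le\ell(z,y)\le e^B\quad\text{and}\quad\|\nabla\ell(z,y)\|_1\le B\,\ell(z,y).$$

We assume that $\phi$, $\ell$, and $\nabla\ell$ can be evaluated in $O(k)$ time.

The main example is the log-loss of a boosted model of total weight $W\ge1$,

$$\ell_W(z,y)=\ln\sum_c e^{W(z_c-z_y)}.$$

Let $p$ be the predicted probability of $y$, so that $\ell_W=-\ln p$. Then $\|\nabla\ell_W\|_1=2W(1-p)\le2W\ell_W$. Since also $e^{-W}/2\le\ell_W\le W+\ln k$, this loss is $(2W+\ln k)$-regular.

We write $\delta$ for the allowed probability of failure. The notation $\tilde O$ hides a fixed polynomial in $h$, $k$, $w$, and $\log(ndB/(\alpha\delta))$.

Our conditional lower bounds use the following consequences of the exponential time hypothesis (ETH) and its strong version (SETH), both taken for randomized algorithms.

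* Under ETH, there is $\gamma>0$ such that 3-colouring a graph with $\nu$ vertices cannot be done in $O(2^{\gamma\nu})$ time [13].
* In $h$-OV we are given $h$ lists of $N$ binary vectors, and we must pick one vector from each list so that every coordinate is 0 in some picked vector. Under SETH, for every $h\ge2$ and $\gamma>0$ there is $c$ such that $h$-OV in dimension $c\log N$ cannot be solved in $O(N^{h-\gamma})$ time [20, 26].

## 4 Approximating the optimal forest

Throughout this section we assume a $B$-regular loss.

Let $\mathcal H$ be the set of complete trees of depth $h$ with leaf vectors in $\{0,1\}^k$. Any tree can be completed by duplicating leaves, and its leaf entries can be rounded randomly to 0 or 1 without changing their means. Hence the forests are exactly the convex combinations of trees in $\mathcal H$. Note that

$$\ln|\mathcal H|\le K,\quad\text{where}\quad K=2^h(k+w+\log_2d).$$

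We will use the parameters

$$\beta=\frac\alpha3,\qquad\epsilon=\frac{\alpha}{12B},\qquad\eta=\frac\epsilon2,\qquad P=\big\lceil\log_{1+\beta}(ne^{2B})\big\rceil,$$

$$Q=\Big\lceil\frac4{\epsilon^2}\Big(K+\ln\frac{2P}\delta\Big)\Big\rceil,\qquad g=\Big\lceil\frac1{\epsilon^2}\ln\frac{4nk(PQ+1)}\delta\Big\rceil.$$

Thus $P\in\tilde O(B/\alpha)$, $Q\in\tilde O(2^hB^2/\alpha^2)$, and $g\in\tilde O(B^2/\alpha^2)$.

The algorithm keeps a list $S$ of at most $Q$ pairs $(x,v)$, where $x$ is a feature vector and $v\in\mathbb R^k$ satisfies $\|v\|_1\le1$. The list defines a distribution on $\mathcal H$ and its mean,

$$p_S(T)\propto\exp\Big(-\eta\sum_{(x,v)\in S}\langle v,T(x)\rangle\Big)\quad\text{and}\quad\bar f_S=\sum_Tp_S(T)\,T.$$

We begin with the usual bound for exponential weights.

**Proposition 4.1.** *Let $S=(x_1,v_1),\dots,(x_Q,v_Q)$, and let $\bar f_i$ be the mean defined by the first $i-1$ pairs. Then every forest $f^*$ satisfies*

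$$\sum_{i=1}^Q\langle v_i,\bar f_i(x_i)-f^*(x_i)\rangle\le\epsilon Q.$$

*Proof.* Let $Z_i$ be the normalizing constant after $i$ pairs, so that $\ln Z_0\le K$. We have $|\langle v_i,T(x_i)\rangle|\le1$, and $e^{-a}\le1-a+a^2$ for $|a|\le1$. Consequently,

$$\ln (Z_i/Z_{i-1})\le-\eta\langle v_i,\bar f_i(x_i)\rangle+\eta^2.$$

On the other hand, $\ln Z_Q\ge-\eta\sum_i\langle v_i,T(x_i)\rangle$ for each $T\in\mathcal H$. By averaging, the same holds with $f^*$ in place of $T$. The sum in the claim is therefore at most $K/\eta+\eta Q\le\epsilon Q$. ∎

The mean $\bar f_S$ has far too many trees to be evaluated. Instead we use $\text{Draw}(S)$, the average of $g$ independent trees from $p_S$. This is the step that uses sparsity.

**Proposition 4.2.** *$\text{Draw}(S)$ can be computed in $\tilde O\big((Q+g)(2mQ+2)^h\big)$ time.*

*Proof.* We first group the splits that act identically on $S$. For a feature $j$, let $a_1<\dots<a_u$ be its distinct non-zero values in $S$, and let $a_0=0$. For each $i$, the splits $(j,t)$ with $a_{i-1}<t\le a_i$ form a group. This gives at most $mQ$ groups in total. All remaining splits send every point of $S$ to the left, and they form one more group.

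In the lexicographic order of splits, the last group is the complement of at most $mQ$ intervals. Hence, after sorting, we know the size of every group, and we can draw a uniform member of any group in $O(mQ)$ time.

For a sublist $A$ of $S$, let $Z(A,r)$ be the normalizing constant of $p_A$ when the trees have depth $r$. The weight of a tree is a product over its leaves, so

$$Z(A,0)=\prod_{c}\Big(1+\exp\Big(-\eta\sum_{(x,v)\in A}v_c\Big)\Big),$$

$$Z(A,r)=\sum_G|G|\,Z(A^G_{\rm left},r-1)\,Z(A^G_{\rm right},r-1).$$

Here $G$ ranges over the groups, and $A^G_{\rm left}$ and $A^G_{\rm right}$ are the parts into which $G$ splits $A$. Evaluating $Z(S,h)$ makes $O((2mQ+2)^h)$ recursive calls, and we can charge $\tilde O(Q)$ time to each call. We store their results.

To draw a tree, we pick a group with probability proportional to its term, pick a uniform split in the group, and continue in both children. In a leaf, each entry is drawn independently, in proportion to the two terms of its factor. The result has distribution $p_S$, and one tree takes $O(2^h(mQ+k))$ time. ∎

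We can now state the algorithm. Besides $S$, it stores the data $D$, the current forest $f$, its loss $L=L(f,D)$, and an estimate $\Lambda$ of the optimal loss. Initially $D$ and $S$ are empty, $f=\text{Draw}(S)$, $L=0$, and $\Lambda=e^{-B}$.

> **Algorithm 1:** UpdForest$(x,y)$
>
> 1. Add $(x,y)$ to $D$, and add $\ell(f(x),y)$ to $L$.
> 2. While $L>(1+\beta)\Lambda$:
>    * (a) Pick $(x',y')\in D$ with probability $\ell(f(x'),y')/L$.
>    * (b) Append $(x',v)$ to $S$, where $v=\nabla\ell(f(x'),y')\,/\,\big(B\,\ell(f(x'),y')\big)$.
>    * (c) If $|S|=Q$, then set $\Lambda\leftarrow(1+\beta)\Lambda$ and empty $S$.
>    * (d) Set $f\leftarrow\text{Draw}(S)$ and $L\leftarrow L(f,D)$.
> 3. Return $f$ and $L$.

Regularity guarantees that $\|v\|_1\le1$. Note that $S$ is kept between data points, so one list may contain gradients taken from many different prefixes of the stream.

**Proposition 4.3.** *With probability at least $1-\delta$, after every data point UpdForest returns a forest of $g$ trees with $L(f,D)\le(1+\alpha)\mathit{opt}(D)$. The forest changes at most $PQ\in\tilde O(2^h(B/\alpha)^3)$ times. Processing $t\le n$ points takes*

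$$O(tm)+t\cdot\tilde O\big(2^h(B/\alpha)^5\big)+m^h\cdot\tilde O\big(2^hB^2/\alpha^2\big)^{h+3}$$

*time in total.*

*Proof.* We start with the running time. A *phase* consists of the iterations of the while-loop that begin with the same $\Lambda$. A phase has at most $Q$ iterations. After $P$ phases we have $\Lambda\ge ne^B\ge L$, so there are at most $PQ$ iterations in total.

Storing a point takes $O(m)$ time. Evaluating $f$ on a stored point takes $\tilde O(g)$ time, since a feature can be found by binary search. An iteration therefore takes $\tilde O(tg)$ time, plus one call of Draw. By Proposition 4.2 the total is

$$O(tm)+\tilde O(tPQg)+\tilde O\big(PQ(Q+g)(2mQ+2)^h\big),$$

which gives the stated bound.

To prove the approximation guarantee, we define two events.

The first event is that every call of Draw satisfies $\|f(x)-\bar f_S(x)\|_\infty\le\epsilon$ for every $x$ in the stream, including the points that have not yet arrived. The stream is fixed, so by Hoeffding's inequality one call fails with probability at most $2nk\exp(-2g\epsilon^2)$. There are at most $PQ+1$ calls, so the event fails with probability at most $\delta/2$.

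For the second event, fix one of the $P$ possible phases, and let $\Lambda$ be its estimate. Let $D_t$ be the first $t$ points. Let $\tau\geq 0$ be the last time at which $\mathit{opt}(D_\tau)\le\Lambda$, and let $f^*$ be an optimal forest for $D_\tau$. Neither $\tau$ nor $f^*$ depends on our random choices. Since the loss is positive,

$$L(f^*,D_t)\le\Lambda\quad\text{for all }t\le\tau.\tag{4.1}$$

Suppose that the $i$th iteration of the phase happens at time $t\le\tau$. Let $f_i$ be the forest at its start, let $(x_i,v_i)$ be the appended pair, and define

$$X_i=\langle v_i,f_i(x_i)-f^*(x_i)\rangle\in[-1,1].$$

The sampling probability cancels the loss in the denominator of $v_i$. Conditioned on everything before the iteration, the mean of $X_i$ is therefore

$$\frac1{B\,L(f_i,D_t)}\sum_{(x,y)\in D_t}\langle\nabla\ell(f_i(x),y),f_i(x)-f^*(x)\rangle\ \ge\ \frac{L(f_i,D_t)-L(f^*,D_t)}{B\,L(f_i,D_t)},$$

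where the inequality is convexity. By Eq. 4.1 and the loop condition, the right side is at least

$$\frac{\beta}{B(1+\beta)}\ge\frac{\alpha}{4B}=3\epsilon.$$

If the $i$th iteration does not happen by time $\tau$, set $X_i=3\epsilon$. The Azuma–Hoeffding inequality now gives

$$\Pr\Big[\sum_{i=1}^QX_i\le2\epsilon Q\Big]\le\exp(-\epsilon^2Q/2)\le\frac\delta{2P}.$$

The second event is that $\sum_iX_i>2\epsilon Q$ in every phase. It fails with probability at most $\delta/2$.

Assume that both events hold. Suppose that a phase completes all its $Q$ iterations by its time $\tau$. The forest $f_i$ was drawn using the first $i-1$ pairs of the phase. Hence the first event and Proposition 4.1 imply

$$\sum_iX_i\le\epsilon Q+\sum_i\langle v_i,\bar f_i(x_i)-f^*(x_i)\rangle\le2\epsilon Q,$$

which contradicts the second event. Thus $\Lambda$ is increased only when $\mathit{opt}(D)>\Lambda$.

The optimal loss never decreases, and it is at least $e^{-B}$ after the first point. Hence $\Lambda\le(1+\beta)\mathit{opt}(D)$ from the first point on. When the loop ends,

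$$L\le(1+\beta)\Lambda\le(1+\beta)^2\mathit{opt}(D)\le(1+\alpha)\mathit{opt}(D),$$

proving the claim. ∎

Next we relate this guarantee to entropy and Gini index. The *Brier score* of a predictor $f$ is $\sum_{(x,y)\in D}\|f(x)-e_y\|_2^2$. The Gini cost of a tree is the Brier score obtained when each leaf holds its class frequencies. All scores below are sums over the data, so the term $1/n$ is negligible unless the fit is essentially perfect.

**Proposition 4.4.** *Each of the following holds at all times with probability at least $1-\delta$.*

*(a) Use the loss $\ell_W$ with $W=\ln(4n^2k)$. If some tree of depth at most $h$ has entropy cost $E$, then the log-loss of our forest is at most $(1+\alpha)(E+1/n)$. If the tree is perfect, then our forest classifies every point correctly.*

*(b) Using a loss with $B\in O(\alpha^{-1}\log(nk))$ and accuracy $\alpha/10$, and rescaling and clipping the output, we obtain a Brier score of at most $(1+\alpha)(E+1/n)$. Here $E$ is the Brier score of any forest, in particular the Gini cost of any tree of depth at most $h$.*

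*Proof.* For (a), consider a leaf with class frequencies $p_c$. Set $z_c=1+(\ln p_c)/W$ if $p_c>0$, and $z_c=0$ otherwise. A positive frequency is at least $1/n$, so $z\in[0,1]^k$. A point of class $y$ in this leaf has loss at most

$$-\ln p_y+\ln(1+ke^{-W})\le-\ln p_y+\frac1{4n^2}.$$

Thus $\mathit{opt}(D)\le E+1/(4n)$, and Proposition 4.3 applies. If $E=0$, then our total loss is below $\ln2$, whereas a misclassified point has loss at least $\ln2$.

For (b), let $\theta=\alpha/10$ and $\lambda=\theta/(2\ln(nk))$, and define

$$\psi(u)=\lambda\ln\big(1+e^{(u-\theta)/\lambda}\big),\qquad\ell(z,y)=\psi(1-z_y)^2+\sum_{c\ne y}\psi(z_c)^2.$$

If $u\le\theta/2$, then $\psi(u)\le\lambda e^{-\theta/(2\lambda)}\le1/(nk)$. If $u\ge\theta/2$, then $\psi(u)\le\max(u-\theta,0)+\lambda\le u$. Hence

$$\max(u-\theta,0)\le\psi(u)\le\max\big(u,1/(nk)\big).\tag{4.2}$$

The function $\psi$ is positive, increasing, and convex, with $\psi'\le\psi/\lambda$ and $\psi(0)\ge\lambda e^{-\theta/\lambda}/2$. Together with $\ell\le k$, this shows that $\ell$ is $(6/\lambda)$-regular. The upper bound in Eq. 4.2 gives $\mathit{opt}(D)\le E+1/n$.

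Given an output $z$ of the forest, we predict $(z_c-\theta)/(1-2\theta)$ for class $c$, clipped to $[0,1]$. By the lower bound in Eq. 4.2, the squared error of this prediction is at most $\ell(z,y)/(1-2\theta)^2$. The claim follows since $(1+\theta)/(1-2\theta)^2\le1+\alpha$. ∎

UpdForest pays a term proportional to $m^h$, does not support deletions, and stores the data. We show that it cannot be improved much in any of these respects.

**Proposition 4.5.** *Consider algorithms that, with probability at least $2/3$, always report a $(1+\alpha)$-optimal forest and its loss. Let $\gamma,\kappa>0$ be constants, and let $k=2$ and $w=1$.*

*(a) Under SETH, a total time of $O(m^{h-\gamma}(nB/\alpha)^\kappa)$ is impossible for every fixed $h\ge2$.*

*(b) Under SETH, if deletions are allowed, an amortized update time of $O(n^{1-\gamma}(mB/\alpha)^\kappa)$ is impossible, even for $h=1$.*

*(c) The algorithm needs $\Omega(\min(n,d))$ bits of memory, even for $m=h=1$ and $B\in O(\log n)$.*

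*Proof.* We name the classes 0 and 1.

For (a), take an instance of $h$-OV and create a feature for each vector. Add a point of class 1 for each list, with 1s at the vectors of the list. Add a point of class 1 for each coordinate, with 1s at the vectors that are 0 there. Add the zero vector with class 0. A perfect tree of depth $h$ exists if and only if some $h$ features cover all points of class 1, that is, if and only if the instance has a solution.

Use the 2-regular loss $\ell(z,y)=2-z_y+z_{1-y}$. It is linear, so the optimum is attained in $\mathcal H$. The optimum is $n$ if a perfect tree exists, and at least $n+1$ otherwise. Thus $\alpha=1/(2n)$ decides the instance. Since $m\le hN$ and $n\in O(\log N)$, the claim follows.

For (b), take an instance of 2-OV in dimension $r\in O(\log N)$, and use $\ell_W$ with $W=r\ln(10N)$. Insert the first list with class 1. For each vector $v$ of the second list, temporarily insert the zero vector and every $e_j$ with $v_j=0$, each $45r^2$ times with both classes. Let $L_0$ be $\ln2$ times the number of temporary points. Since $h=1$, the difference $F(x)=W(f(x)_1-f(x)_0)$ of the two scores is affine.

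If no vector of the first list is orthogonal to $v$, then $F(x)=\langle v,x\rangle\ln(10N)$ is feasible and has loss at most $L_0+0.1$.

Suppose instead that some $u$ is orthogonal to $v$. Two copies of $x$ with opposite classes have loss $2\ln2+2\ln\cosh(F(x)/2)$, and $2\ln\cosh(a/2)\ge a^2/5$ for $|a|\le1$. So if $|F|\ge1/(3r)$ at a temporary point, the loss is at least $L_0+1$. Otherwise

$$F(u)=F(0)+\sum_ju_j\big(F(e_j)-F(0)\big)\le1,$$

and the loss is at least $L_0+\ln(1+e^{-1})>L_0+0.3$. Thus some $\alpha\in\Omega(r^{-3})$ separates the two cases. We use $O(Nr^3)$ updates in total, which proves the claim.

For (c), use $\ell_W$ with $W=\ln(10n)$. Insert $(e_j,0)$ for each $j$ in a set $J\subseteq\{1,\dots,\min(n-1,d)\}$, and then insert $(e_i,1)$. The optimal loss is at least $2\ln2$ if $i\in J$, and at most $0.1$ otherwise. The memory before the last insertion therefore solves the one-way indexing problem, which requires a linear number of bits [16]. ∎

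## 5 Approximating the optimal tree

We now require the model to be a single tree. In this section the features are binary.

We first show that a logarithmic dependence on $d$ is still possible, which also shows that our lower bound is tight. The algorithm combines branching in the style of [15, 19] with the dyadic search for frequent items [7].

**Proposition 5.1.** *Consider trees with at most $s$ splits and depth at most $h\le s$. A tree whose cost is within a factor of $1+\alpha$ of the best such tree can be maintained deterministically, under insertions and deletions, in $(2s)^{O(s)}(km/\alpha)^s\,k\log d$ time per update.*

*Proof.* A *cell* is the set of data points that satisfy a conjunction of conditions $x_j=0$ and $x_j=1$. Let $\gamma=\alpha/(2h)$. A feature is *heavy* in a cell if, for some class, it equals 1 in more than a $\gamma$ fraction of the cell's points of that class.

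We keep the class totals. In addition, for each class $y$, each set $J$ of fewer than $h$ features, and each dyadic interval $I$ of feature indices, we keep the sum of

$$\prod_{j\in J}x_j\cdot\sum_{j\in I}x_j$$

over the points of class $y$. For fixed $J$ and $y$ the non-zero sums form a binary trie, and these tries are indexed by another trie. An update takes $O(h^2km^h\log d)$ time.

By expanding the factors $1-x_j$, the indicator of a cell with at most $h$ conditions becomes a signed sum of at most $2^h$ monomials. This gives its class counts. If the cell has fewer than $h$ conditions, we also obtain, for each class, its number of 1s in any dyadic interval. On each level, fewer than $m/\gamma$ intervals exceed $\gamma$ times the class count. By descending only into these intervals, we list the at most $km/\gamma$ heavy features in $O(2^hkm\gamma^{-1}\log d)$ time.

A *sketch* is a tree of allowed size and depth in which some inner nodes are blank. A blank node sends every point to the left, so a sketch defines an ordinary tree. We start from all completely blank sketches. For each sketch, each non-empty leaf, each blank ancestor of the leaf, and each feature that is heavy in the leaf, we create a new sketch by writing the feature in that ancestor. We return the cheapest sketch that we see.

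There are $O(4^s)$ initial sketches. The search has depth at most $s$ and branches into $O(s^3km/\alpha)$ cases. Heavy features are needed only for sketches that have a blank node. The time bound follows.

Let $T^*$ be an optimal tree. Among the created sketches that have the shape of $T^*$ and agree with it on their filled nodes, take one with the fewest blanks. Consider a non-empty leaf of this sketch. None of the features that $T^*$ uses in the blank ancestors is heavy in the leaf, as otherwise we would have filled one more node. Hence the same leaf of $T^*$ receives at least a fraction $1-h\gamma\ge1/(1+\alpha)$ of the leaf's points of each class. Since $\phi$ is monotone and homogeneous, the sketch costs at most $1+\alpha$ times as much as $T^*$. ∎

For $s=1$ and $k=2$, the setting of [24], the time is $O(\alpha^{-1}m\log d)$ in the worst case. If we restrict only the depth, the exponent of $m$ is $2^h-1$, whereas it was $h$ for forests. Our second main result states that this gap is real.

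**Proposition 5.2.** *Assume ETH. Let $\kappa$ be a constant and let $\rho(h)\in o(2^h)$. No algorithm decides whether a dataset with two classes has a perfect tree of depth $h$ in $O(m^{\rho(h)}n^\kappa)$ time, even if the hidden constant may depend on $h$.*

A perfect tree has zero cost, so the bound applies to every multiplicative approximation of entropy or Gini index, even offline. In contrast, if a perfect tree exists, then Proposition 4.4 finds a forest with no errors in $nm+m^h$ time, up to polylogarithmic factors for fixed $h$.

The proof uses a gadget in which a shallow tree chooses among a very large number of options, although every data point is sparse. Fix integers $r\geq 1$ and $\sigma$, with $\sigma$ even, and let

$$b=2^{r-1},\qquad q=2^{\sigma/2},\qquad h=r+q.$$

A *gadget* has a *level* $i\in\{1,\dots,q\}$ and a list of $M$ *options*. Each option is a set of one or two *shared features*, which may also occur in other gadgets. The gadget has a ground set $U$ of size $b\lceil M^{1/b}\rceil+(q+1)b$. Since $\binom{|U|}b\ge M$, we can give each option $o$ a distinct *code* $A_o\subseteq U$ of size $b$.

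The gadget has *private features* $a_u$ for $u\in U$, and $p_C$ for non-empty $C\subseteq U$ with $|C|\le b$. It also has a unique $\sigma$-bit identifier, written in $\sigma$ features that are common to all gadgets.

A *choice* $\pi$ picks one feature $\pi(o)$ from each option $o$. For a set $A\subseteq U$ and a choice $\pi$ we define two *twins*.

* The negative twin carries the identifier. Its other 1s are at $p_C$ for $C\subseteq A$, and at $\pi(o)$ for $A_o\subseteq A$.
* The positive twin has the same 1s, and in addition a 1 at $a_u$ for every $u\notin A$.

The data points of the gadget are all the distinct twins with $|A|\le ib$.

To separate the twins, a tree must find an element outside $A$. The next two lemmas give the exact depth needed for this.

**Lemma 5.1.** *Let $C\subseteq U$ have size $jb$, where $j\ge1$. The points of the gadget with $C\not\subseteq A$ have a perfect tree of depth $r+j-1$. In particular, a gadget of level $i$ has a perfect tree of depth $r+i$.*

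*Proof.* If $C=\{u\}$ and $C\not\subseteq A$, then $a_u$ equals the class. For a larger $C$, partition it into $C_1$ and $C_2$ with $|C_1|\le b$, and split on $p_{C_1}$. On the left $C_1\not\subseteq A$, and on the right $C_2\not\subseteq A$.

Repeated halving handles $|C|=b$ in depth $r$. For $j>1$, take $|C_1|=b$ and use induction. For the last claim, take any $C$ of size $(i+1)b$. ∎

**Lemma 5.2.** *Fix a gadget of level $i$ and a choice $\pi$. No tree of depth at most $r+i-1$ is perfect on the points of the gadget that are defined by $\pi$.*

*Proof.* Let $F(0)=0$, let $F(t)=2^{t-1}$ for $1\le t\le r$, and let $F(t)=F(t-1)+b$ for $t>r$. We claim that for every tree of depth at most $t$ and every $A_0\subseteq U$, there is $A\supseteq A_0$ with $|A\setminus A_0|\le F(t)$ whose twins reach the same leaf. The lemma follows by taking $A_0=\emptyset$, since $F(r+i-1)=ib$.

We use induction on $t$. For a leaf, take $A=A_0$.

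If the root splits on a feature $a_u$ of this gadget, apply the claim to the left subtree and $A_0\cup\{u\}$. Both twins go left, and we add at most $F(t-1)+1\le F(t)$ elements.

Any other feature has the same value on both twins, and this value is non-decreasing in $A$. We can proceed in two ways.

First, apply the claim to the left subtree, obtaining $A_1\supseteq A_0$. If the root feature is 0 for $A_1$, we are done. Otherwise it is 1 for all supersets of $A_1$, and we apply the claim to the right subtree and $A_1$. This adds at most $2F(t-1)$ elements, which suffices for $t\le r$.

Alternatively, the root feature is either 0 for every set, or it can be made 1 by adding at most $b$ elements. In the former case we apply the claim to the left subtree. In the latter case we add these elements and apply the claim to the right subtree. This adds at most $F(t-1)+b$ elements, which suffices for $t>r$. ∎

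*Proof of Proposition 5.2.* We reduce from 3-colouring a graph with $\nu$ vertices. Let

$$\Gamma=\sum_{i=2\sigma+3}^q\frac1i.$$

Note that $\Gamma\to\infty$ as $\sigma\to\infty$. We take $\sigma$ large enough that $\Gamma\ge1$.

Partition the vertices into sets $V_i$, where $2\sigma+3\le i\le q$, such that $|V_i|\le\lceil\nu/(i\Gamma)\rceil$. Let $V_i=\emptyset$ for $\sigma+1\le i\le2\sigma+2$. Create a shared feature $z_{i,\chi}$ for each $i$ and each 3-colouring $\chi$ of $V_i$, proper or not. An empty set has one colouring. The dataset is the union of the following gadgets.

* For each $\sigma+1\le i\le q$, there is a *vertex gadget* of level $i$, whose options are the singletons $\{z_{i,\chi}\}$.
* For each $2\sigma+3\le i<j\le q$, there is a *pair gadget* of level $\sigma+1$. Its options are the sets $\{z_{i,\chi},z_{j,\chi'}\}$ such that $\chi$ and $\chi'$ together colour $V_i\cup V_j$ properly.

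There are at most $q^2=2^\sigma$ gadgets, so we have enough identifiers.

*A proper colouring gives a perfect tree.* Let $z_i$ be the shared feature that the colouring selects for $V_i$. Along the leftmost path we split on $z_q,z_{q-1},\dots,z_{\sigma+1}$. Each child of the node $z_i$ may have depth $r+i-1$.

At the end of the path, depth $r+\sigma$ remains. Every gadget has an option $o$ that consists of selected features. A point with $A_o\subseteq A$ has a 1 at one of these features, so it has left the path. We can therefore read the identifier with $\sigma$ splits, and finish in depth $r$ by Lemma 5.1 with $C=A_o$.

Consider the right child of $z_i$. It receives points only from vertex gadget $i$ and from pair gadgets. The former points satisfy $A\supseteq A_o$ for $o=\{z_i\}$. Take $C\subseteq U\setminus A_o$ of size $ib$. Since $|A|\le ib$, we have $C\not\subseteq A$. If $i\le2\sigma+2$, then no pair gadget uses $z_i$, and Lemma 5.1 gives depth $r+i-1$.

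If $i\ge2\sigma+3$, we split on $p_{C_1}$ for some $C_1\subset C$ of size $b$. The right side contains only points of vertex gadget $i$ with $C\setminus C_1\not\subseteq A$, so depth $r+i-2$ suffices. On the left side we read the identifier. The vertex gadget then needs depth $r$, since $C_1\not\subseteq A$, and a pair gadget needs depth at most $r+\sigma+1$. The left side thus has depth at most $r+2\sigma+1\le r+i-2$, as required.

*A perfect tree gives a proper colouring.* Follow the leftmost path of a perfect tree of depth at most $r+q$. We claim that, for $i=q,\dots,\sigma+1$, the node at distance $q-i$ from the root receives all vertex gadgets of level at most $i$, and that it splits on a private feature of vertex gadget $i$ or on some $z_{i,\chi}$.

The root receives every point. Assume that the node for $i$ receives the stated gadgets. Its subtree has depth at most $r+i$. If the node were a leaf, or if its feature were constant on vertex gadget $i$, then this gadget would have a perfect tree of depth at most $r+i-1$, contradicting Lemma 5.2. So the feature is of the stated form. Such a feature is 0 on all other vertex gadgets, which therefore continue to the left. This proves the claim.

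Let $X$ be the set of these $q-\sigma$ features. Suppose that some pair gadget has no option contained in $X$. Then it has a choice $\pi$ that avoids $X$. All of its points defined by $\pi$ are 0 on $X$, so they follow the path to a subtree of depth at most $r+\sigma$. This contradicts Lemma 5.2.

Thus every pair gadget has an option contained in $X$. Since $X$ contains at most one $z_{i,\chi}$ for each $i$, these options combine into a proper colouring.

*The size of the data.* Treat $\sigma$ and $r$ as constants. A gadget of level $i$ has

$$M\le9\cdot3^{\nu/(i\Gamma)}$$

options. This is immediate for vertex gadgets, and for pair gadgets it follows from $2/(2\sigma+3)\le1/(\sigma+1)$. Hence $|U|\in O(3^{\nu/(ib\Gamma)})$, and the number of sets $A$ is $O(|U|^{ib})\subseteq O(3^{\nu/\Gamma})$. Each $A$ has a constant number of subsets, so it yields a constant number of distinct twins, each with $|U|+O(1)$ non-zero entries. In summary,

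$$n\in O(3^{\nu/\Gamma})\quad\text{and}\quad m\in O(3^{\nu/b}).$$

The data can be built in $3^{\nu/\Gamma+\nu/b}\nu^{O(1)}$ time.

We may assume that $\kappa\ge1$. An algorithm as in the statement would decide 3-colourability in time

$$3^{\nu\left(\kappa/\Gamma+(\rho(h)+1)/b\right)}\,\nu^{O(1)}.$$

First choose $\sigma$ so that $\kappa/\Gamma$ is as small as we like. This fixes $q$. Since $b=2^{h-q-1}$ and $\rho(h)\in o(2^h)$, we can then choose $r$ so that $(\rho(h)+1)/b$ is as small as we like. This contradicts ETH. ∎

## 6 Concluding remarks

We studied whether a whole tree model can be kept almost optimal in a sparse data stream. For forests this is possible with $O(m)$ time per point, an overhead that is polylogarithmic in $n$ and $d$, and an additive term in which $m$ has the optimal exponent $h$. For a single tree, the optimal exponent is $\Theta(2^h)$ under ETH.

Our results are theoretical. The powers of $B/\alpha$ are large, we have not tried to optimize them, and we have not implemented the algorithms. Reducing these powers is a natural next step, as is handling a stream that reacts to the returned forests. Finally, the two setups are the extremes of one question: one tree forces an exponent of order $2^h$, while polylogarithmically many trees allow the exponent $h$. We do not know how many trees are needed for this drop to happen.

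## References

[1] A. Beygelzimer, E. Hazan, S. Kale, and H. Luo. Online gradient boosting. In *NeurIPS*, 2015.

[2] S. Bhattacharya, P. Kiss, and T. Saranurak. Dynamic algorithms for packing-covering LPs via multiplicative weight updates. In *SODA*, 2023.

[3] A. Blum. Learning Boolean functions in an infinite attribute space. *Machine Learning*, 9, 1992.

[4] M. Bressan, G. Damay, and M. Sozio. Fully-dynamic decision trees. In *AAAI*, 2023.

[5] M. Bressan and M. Sozio. Fully-dynamic approximate decision trees with worst-case update time guarantees. In *ICML*, 2024.

[6] K. L. Clarkson, E. Hazan, and D. P. Woodruff. Sublinear optimization for machine learning. *Journal of the ACM*, 59, 2012.

[7] G. Cormode and S. Muthukrishnan. An improved data stream summary: the count-min sketch and its applications. *Journal of Algorithms*, 55, 2005.

[8] E. Demirović et al. MurTree: optimal decision trees via dynamic programming and search. *JMLR*, 23, 2022.

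[9] P. Domingos and G. Hulten. Mining high-speed data streams. In *KDD*, 2000.

[10] H. Gahlawat and M. Zehavi. Learning small decision trees with few outliers: a parameterized perspective. In *AAAI*, 2024.

[11] S. Hanneke, R. Livni, and S. Moran. Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. In *COLT*, 2021.

[12] D. P. Helmbold and R. E. Schapire. Predicting nearly as well as the best pruning of a decision tree. *Machine Learning*, 27, 1997.

[13] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *JCSS*, 63, 2001.

[14] J. Kivinen and M. K. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation*, 132, 1997.

[15] C. Komusiewicz, P. Kunz, F. Sommer, and M. Sorge. On computing optimal tree ensembles. In *ICML*, 2023.

[16] I. Kremer, N. Nisan, and D. Ron. On randomized one-round communication complexity. *Computational Complexity*, 8, 1999.

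[17] H. Lin, J. W. Chung, Y. Lao, and W. Zhao. Online gradient boosting decision tree: in-place updates for efficient adding/deleting data. arXiv:2502.01634, 2025.

[18] I. Mavrothalassitis, S. Skoulakis, L. T. Dadi, and V. Cevher. Efficient continual finite-sum minimization. In *ICLR*, 2024.

[19] S. Ordyniak and S. Szeider. Parameterized complexity of small decision tree learning. In *AAAI*, 2021.

[20] M. Pătraşcu and R. Williams. On the possibility of faster SAT algorithms. In *SODA*, 2010.

[21] R. E. Schapire, Y. Freund, P. Bartlett, and W. S. Lee. Boosting the margin: a new explanation for the effectiveness of voting methods. *Annals of Statistics*, 26, 1998.

[22] L. P. Staus, C. Komusiewicz, F. Sommer, and M. Sorge. Witty: an efficient solver for computing minimum-size decision trees. arXiv:2412.11954, 2024.

[23] H. Ta and H. T. Vu. Nearly optimal bounds for computing decision tree splits in data streams. arXiv:2604.20394, 2026.

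[24] N. Tatti. Approximating splits for decision trees quickly in sparse data streams. arXiv:2601.12525, 2026.

[25] P. E. Utgoff. Incremental induction of decision trees. *Machine Learning*, 4, 1989.

[26] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 348, 2005.
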